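# A Direct Fixed Point Proof of the Existence of Solutions to Generalized Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Teo, Yang and Wu proved existence theorems for two generalized vector quasi-equilibrium problems on compact convex sets in locally convex spaces, under semi-continuity, cone-convexity and diagonal assumptions. Their proofs combine a nonlinear scalarization, an existence theorem for scalar quasi-equilibria and a minimax theorem. We obtain both results from one application of the Kakutani–Fan–Glicksberg theorem, using none of these three tools. No hypothesis is added. The continuous selection from the interiors of the cones and the compactness of the values of the objective mapping are not needed, and the convexity assumption in the auxiliary variable is needed only on the diagonal.

**Key words:** generalized vector quasi-equilibrium problem, Kakutani–Fan–Glicksberg theorem, variational relation

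## 1. Introduction

In what follows, $X$, $Z$ and $V$ are real locally convex Hausdorff spaces. The set $E\subseteq X$ is nonempty, compact and convex, and $D\subseteq Z$ is nonempty and compact. For each $x\in E$, $C(x)$ is a proper closed convex cone in $V$ with nonempty interior. The set-valued mappings $K:E\to2^E$, $Q:E\to2^D$ and $F:E\times D\times E\to2^V$ have nonempty values.

We study two problems. Each asks for $\bar x\in K(\bar x)$ and $\bar z\in Q(\bar x)$, subject respectively to

$$\text{(GVQEP1)}\qquad F(\bar x,\bar z,y)\subseteq V\setminus-\operatorname{int}C(\bar x),\quad\forall y\in K(\bar x),$$

$$\text{(GVQEP2)}\qquad F(\bar x,\bar z,y)\subseteq -C(\bar x),\quad\forall y\in K(\bar x).$$

Li, Teo, Yang and Wu established the existence of solutions in Theorems 4.1 and 4.2 of Ref. [12]. They first pass to a scalar problem through the function of Chen et al. [5], whose semi-continuity they need. A scalar quasi-equilibrium theorem then gives a point $\bar x$ such that each $y\in K(\bar x)$ is served by some $z\in Q(\bar x)$. Finally, Ha's minimax theorem [9] gives one $\bar z$ that serves every $y$.

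Related problems have been treated by Fan-KKM theorems in Ref. [13] and by another scalarization in Ref. [16]. Short fixed point proofs are known under different hypotheses. In Ref. [6], Cotrina and Zúñiga apply Kakutani's theorem to the solution mapping of a scalar problem, under a convexity assumption in the first variable. In Ref. [15], Patriche works with constraint mappings that have open lower sections. Neither assumption is available in Ref. [12].

A natural approach, used by Chan and Pang [4] for quasi-variational inequalities, is to look for a fixed point in the pair $(x,z)$. The obstacle here is that the required inclusion at $y=x$ is assumed only for *some* $z\in Q(x)$, and a fixed point need not select such a $z$. We remove this obstacle by replacing $Q(x)$ with the set $G(x)$ of those $z\in Q(x)$ for which the inclusion holds at $y=x$. The mapping $G$ has a closed graph, and $G(x)$ is convex when $x\in K(x)$. This is enough to make the minimax step unnecessary.

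We have not seen this replacement used for the theorems of Ref. [12]. The other ideas are known. Gluing local improvements over a cover and then applying a fixed point theorem is a technique from the theory of games and abstract economies. It goes back at least to Borglin and Keiding [3], and the closed-graph form used here is closest to Barelli and Meneghel [2] and He and Yannelis [10, 11]. Treating several problems through one relation follows Luc [14]. No theorem of those papers is used below.

Section 2 contains the definitions and two standard lemmas, with proofs. Section 3 contains the fixed point argument. In Section 4, we deduce the existence results for (GVQEP1) and (GVQEP2) and compare their hypotheses with those of Ref. [12]. The gap functions of Ref. [12] play no part in the existence theorems and are not discussed.

## 2. Preliminary Results

A set-valued mapping $H$ is *upper semi-continuous* if $\{a\mid H(a)\subseteq N\}$ is open for every open set $N$. It is *lower semi-continuous* if $\{a\mid H(a)\cap N\ne\emptyset\}$ is open for every open set $N$, and *continuous* if it is both. The convexity notions below are those of Ref. [12].

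DEFINITION 2.1. *Let $A$ be a convex set, $C\subseteq V$ a convex cone and $H:A\to2^V$. In each item, the condition is required for all $a_1,a_2\in A$ and $\lambda\in(0,1)$, with $a_\lambda=\lambda a_1+(1-\lambda)a_2$.*

(1) *$H$ is $C$-convex if $\lambda H(a_1)+(1-\lambda)H(a_2)\subseteq H(a_\lambda)+C$.*

(2) *$H$ is $C$-properly quasi-convex if $H(a_\lambda)\subseteq\big(H(a_1)\cup H(a_2)\big)-C$.*

(3) *$H$ is $C$-properly quasi-concave if $H(a_\lambda)\subseteq\big(H(a_1)\cup H(a_2)\big)+C$.*

Besides the separation theorem, we use three textbook facts (see Refs. [1, 17]):

- An upper semi-continuous mapping with closed values in a regular space has a closed graph.
- The convex hull of a finite union of compact convex sets is compact.
- In a complete locally convex Hausdorff space, the closed convex hull of a compact set is compact.

The only existence theorem we quote is the following.

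THEOREM 2.1 (Kakutani–Fan–Glicksberg [7, 8]). *Let $Y$ be a nonempty compact convex subset of a locally convex Hausdorff space. If $T:Y\to2^Y$ has a closed graph and nonempty convex values, then $p\in T(p)$ for some $p\in Y$.*

LEMMA 2.1. *Let $Y$ be as in Theorem 2.1. If $\Phi:Y\to2^Y$ has a closed graph and nonempty values, then $p\in\overline{\operatorname{co}}\,\Phi(p)$ for some $p\in Y$.*

*Proof.* By Theorem 2.1, it suffices to show that $T=\overline{\operatorname{co}}\,\Phi$ has a closed graph. Let $q\notin T(p)$. Choose a continuous linear functional $\ell$ and a number $\alpha$ with $\ell<\alpha$ on $T(p)$ and $\ell(q)>\alpha$. The set of $p'$ for which $\Phi(p')$ meets $\{\ell\geqslant\alpha\}$ is a projection of a compact set, so its complement $U$ is an open neighborhood of $p$. For $p'\in U$ we have $T(p')\subseteq\{\ell\leqslant\alpha\}$. Hence the neighborhood $U\times\{\ell>\alpha\}$ of $(p,q)$ misses the graph of $T$. □

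LEMMA 2.2. *If $F$ is lower semi-continuous and $M:E\to2^V$ is upper semi-continuous with closed values, then*

$$R=\{(x,z,y)\in E\times D\times E\mid F(x,z,y)\subseteq-M(x)\}$$

*is closed.*

*Proof.* Let $v\in F(x,z,y)$ and $v\notin-M(x)$. Since $M$ has a closed graph, $v$ has an open neighborhood $N$ that misses $-M(x')$ for all $x'$ near $x$. The values of $F$ at all points near $(x,z,y)$ meet $N$. Thus a neighborhood of $(x,z,y)$ misses $R$. □

## 3. An Existence Theorem for Closed Relations

For a set $R\subseteq E\times D\times E$, put

$$G(x)=\{z\in Q(x)\mid(x,z,x)\in R\},\qquad P(x,z)=\{y\in E\mid(x,z,y)\notin R\}.\tag{1}$$

THEOREM 3.1. *Let $R$ and the graphs of $K$ and $Q$ be closed, and let $K$ be lower semi-continuous with convex values. Assume that:*

(a) *$G(x)\neq\emptyset$ for every $x\in E$;*

(b) *$G(x)$ is convex whenever $x\in K(x)$;*

(c) *$P(x,z)$ is convex whenever $x\in K(x)$ and $z\in G(x)$.*

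*Then there are $\bar x\in K(\bar x)$ and $\bar z\in Q(\bar x)$ such that $(\bar x,\bar z,y)\in R$ for all $y\in K(\bar x)$.*

*Proof.* We may assume that $D$ is convex. Indeed, replace $Z$ by its completion and $D$ by its closed convex hull there. The set $R$ and the graph of $Q$ are compact, so they remain closed. Put $Y=E\times D$. The mapping $G$ has a closed graph, and so

$$S=\{(x,z)\in Y\mid x\in K(x),\ z\in G(x)\}$$

is closed.

Suppose that the conclusion fails. We claim that for each $p\in Y$ there are a closed neighborhood $A$ of $p$ in $Y$ and a compact convex set $L\subseteq E$ such that

$$K(x)\cap L\ne\emptyset\quad\forall(x,z)\in A,\qquad L\subseteq P(x,z)\quad\forall(x,z)\in A\cap S.\tag{2}$$

If $p\notin S$, take $A$ disjoint from $S$ and $L=E$. If $p=(x_0,z_0)\in S$, then some $y_0\in K(x_0)$ satisfies $(x_0,z_0,y_0)\notin R$. As $R$ is closed, we can choose $A$ and a closed convex neighborhood $L$ of $y_0$ in $E$ such that $A\times L$ misses $R$. By lower semi-continuity, $K(x)$ meets $L$ for all $x$ near $x_0$. Shrinking $A$ gives (2).

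By compactness, there are pairs $(A_1,L_1),\dots,(A_n,L_n)$ satisfying (2) whose sets $A_i$ cover $Y$. Define $\Phi:Y\to2^Y$ by

$$\Phi(x,z)=\bigcup_{i:\,(x,z)\in A_i}\big(K(x)\cap L_i\big)\times G(x).$$

Its values are nonempty by (2) and (a). Its graph is a union of $n$ closed sets, one for each $i$. Lemma 2.1 therefore gives a point

$$(\bar x,\bar z)\in\overline{\operatorname{co}}\,\Phi(\bar x,\bar z)\subseteq\big(K(\bar x)\cap L^*\big)\times\overline{\operatorname{co}}\,G(\bar x),$$

where $L^*$ is the convex hull of the union of those $L_i$ with $(\bar x,\bar z)\in A_i$. The inclusion holds because $K(\bar x)$ and $L^*$ are compact and convex.

In particular, $\bar x\in K(\bar x)$. By (b), the closed set $G(\bar x)$ is convex, so $\bar z\in G(\bar x)$ and $(\bar x,\bar z)\in S$. By (2) and (c), $L^*\subseteq P(\bar x,\bar z)$. Since $\bar x\in L^*$, we obtain $(\bar x,\bar z,\bar x)\notin R$. This contradicts $\bar z\in G(\bar x)$. □

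*Remark* 3.1. The proof finds $\bar x$ and $\bar z$ together, so no exchange of quantifiers is needed afterwards. Some fixed point principle is unavoidable: with $R=E\times D\times E$, $Q\equiv D$ a singleton and $K$ single-valued, Theorem 3.1 is Tychonoff's fixed point theorem.

## 4. Existence of Solutions for (GVQEP1) and (GVQEP2)

It remains to check the hypotheses of Theorem 3.1 for the two problems.

THEOREM 4.1. *Assume that:*

(i) *$W(\cdot)=V\setminus\operatorname{int}C(\cdot)$ is upper semi-continuous on $E$;*

(ii) *$K$ is continuous, $Q$ is upper semi-continuous, and both have compact convex values;*

(iii) *$F$ is lower semi-continuous;*

(iv) *for each $x\in E$, some $z\in Q(x)$ satisfies $F(x,z,x)\subseteq V\setminus-\operatorname{int}C(x)$;*

(v) *$F(x,z,\cdot)$ is $C(x)$-convex on $E$ whenever $x\in K(x)$ and $z\in Q(x)$;*

(vi) *$F(x,\cdot,x)$ is $C(x)$-properly quasi-concave on $Q(x)$ whenever $x\in K(x)$.*

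*Then (GVQEP1) has a solution.*

*Proof.* Let $R$ be the closed set given by Lemma 2.2 with $M=W$. Thus $(x,z,y)\in R$ exactly when $F(x,z,y)$ misses $-\operatorname{int}C(x)$. Assumption (ii) gives the conditions on $K$ and $Q$ in Theorem 3.1, and (iv) is (a). Fix $x\in K(x)$ and write $C=C(x)$. We use the inclusion $\operatorname{int}C+C\subseteq\operatorname{int}C$.

For (b), let $z_1,z_2\in G(x)$, and let $z_\lambda$ lie strictly between them. Then $z_\lambda\in Q(x)$. By (vi), each $v\in F(x,z_\lambda,x)$ has the form $v'+c$, with $v'\in F(x,z_1,x)\cup F(x,z_2,x)$ and $c\in C$. If $v\in-\operatorname{int}C$, then $v'=v-c\in-\operatorname{int}C$, contrary to the choice of $z_1,z_2$. Hence $z_\lambda\in G(x)$.

For (c), let $z\in G(x)$, $y_1,y_2\in P(x,z)$ and $\lambda\in(0,1)$. Choose $v_j\in F(x,z,y_j)\cap-\operatorname{int}C$ for $j=1,2$. By (v), there is $c\in C$ such that

$$\lambda v_1+(1-\lambda)v_2-c\in F\big(x,z,\lambda y_1+(1-\lambda)y_2\big).$$

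This vector lies in $-\operatorname{int}C$, so $\lambda y_1+(1-\lambda)y_2\in P(x,z)$. Theorem 3.1 now gives a solution. □

*Remark* 4.1. Theorem 4.1 contains Theorem 4.1 of Ref. [12], where the hypotheses carry the same numbers. That theorem also assumes that $\operatorname{int}C(\cdot)$ has a continuous selection and that $F$ has compact values. It imposes (v) for every $x\in E$, and it imposes (vi) on $F(x,\cdot,y)$ for every $x\in E$ and $y\in K(x)$. Our (vi) is the case $y=x$.

This remaining case cannot be omitted. Take $X=Z=V=\mathbb R$, $E=D=[-1,1]$, $K\equiv Q\equiv[-1,1]$, $C\equiv[0,\infty)$ and $F=\{f\}$, where

$$f(x,z,y)=z(y-x)+z^2-1+\min\{0,xz\}.$$

Then $f(x,z,x)\geqslant0$ exactly when $|z|=1$ and $xz\geqslant0$, and (i)–(v) hold. For every such pair, $f(x,z,-z)=-1-xz<0$. Hence there is no solution.

THEOREM 4.2. *Assume (ii) and (iii) of Theorem 4.1, together with the following:*

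(i′) *$C(\cdot)$ is upper semi-continuous on $E$;*

(iv′) *for each $x\in E$, some $z\in Q(x)$ satisfies $F(x,z,x)\subseteq-C(x)$;*

(v′) *$\{y\in E\mid F(x,z,y)\not\subseteq-C(x)\}$ is convex whenever $x\in K(x)$ and $z\in Q(x)$;*

(vi′) *$F(x,\cdot,x)$ is $C(x)$-properly quasi-convex on $Q(x)$ whenever $x\in K(x)$.*

*Then (GVQEP2) has a solution.*

*Proof.* Let $R$ be the closed set given by Lemma 2.2 with $M=C$. Conditions (a) and (c) of Theorem 3.1 follow from (iv′) and (v′). For (b), let $x\in K(x)$, and let $z_\lambda$ lie strictly between $z_1,z_2\in G(x)$. Then $z_\lambda\in Q(x)$, and (vi′) gives

$$F(x,z_\lambda,x)\subseteq\big(F(x,z_1,x)\cup F(x,z_2,x)\big)-C(x)\subseteq-C(x).$$

Hence $z_\lambda\in G(x)$, and Theorem 3.1 applies. □

*Remark* 4.2. Theorem 4.2 contains Theorem 4.2 of Ref. [12]. The differences are those listed in Remark 4.1, except for the form of (v′). In Ref. [12], the function $y\mapsto\max\xi_e(x,F(x,z,y))$ is assumed to be quasi-concave, where $e(x)\in\operatorname{int}C(x)$ and

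$$\xi_e(x,v)=\inf\{t\in\mathbb R\mid v\in te(x)-C(x)\}.$$

The set of $t$ in this formula is closed, and it contains every number larger than one of its elements. Therefore $\xi_e(x,v)\leqslant0$ exactly when $v\in-C(x)$. The set in (v′) is thus $\{y\in E\mid\max\xi_e(x,F(x,z,y))>0\}$, which is convex by the assumed quasi-concavity.
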